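# PRESCRIBED INERTIA IN [0,1] CANNOT IMPROVE THE WORST-CASE EXPONENT 1/4 OF THE DOUBLE PROJECTION ALGORITHM FOR SPLIT FEASIBILITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal worst-case exponent of the inertial double projection algorithm for the split feasibility problem, with fixed line-search and relaxation parameters and with inertial parameters in $[0,1]$ chosen in advance. Without inertia, the smallest of the first $N$ residuals is $O(N^{-1/4})$ on normalized problems. For every $N\ge2$ and every such inertial sequence, we construct a normalized problem with at most six unknowns on which each of the first $N$ residuals is at least $c(N\log N)^{-1/4}$. Hence none of these sequences attains the rate $N^{-1/2}$ of the plain CQ algorithm. For each such sequence tending to one, including Nesterov's, we also obtain a problem on which the residual grows exponentially.

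**Keywords.** Double projection algorithm; Inertial technique; Lower bound; Split feasibility problem.

## 1. Introduction

This paper asks how much inertia can accelerate the double projection algorithm for the split feasibility problem (SFP) of Censor and Elfving [1]. The data are real Hilbert spaces $H_1,H_2$, nonempty closed convex sets $C\subset H_1$, $Q\subset H_2$, and a bounded linear operator $A:H_1\to H_2$. One seeks a point of $\Gamma=C\cap A^{-1}(Q)$, which we assume nonempty. Put
$$F(x)=A^*(I-P_Q)Ax,\qquad d(x)=\operatorname{dist}(Ax,Q).$$
We call $d(x)$ the *residual* of $x\in C$. A problem with its starting points is *normalized* if $\|A\|\le1$, $x_0=x_1\in C$ and $\operatorname{dist}(x_1,\Gamma)\le1$.

The basic method is Byrne's CQ algorithm [2] of 2002, which with unit stepsize reads
$$x_{n+1}=P_C(x_n-F(x_n)).$$
On normalized problems its residual after $N$ steps is $O(N^{-1/2})$, and the extrapolation of Nesterov [3] improves this to $O(N^{-1})$; see [4, Theorems 3.1 and 4.4].

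To avoid computing $\|A\|$, Dang, Sun and Zhang [5] find $y_n=P_C(x_n-\beta_nF(x_n))$ by a line search and then set
$$x_{n+1}=P_C\Big(x_n-t\,\frac{\langle F(y_n),x_n-y_n\rangle}{\|F(y_n)\|^2}F(y_n)\Big).$$
This is a hyperplane projection step of the kind used for variational inequalities by Iusem and Svaiter [6]. Variants that make better use of the geometry of $C$ appear in [7, 8].

In 2023, Suantai, Kesornprom and Cholamjiak [9] applied this step at the extrapolated point $x_n+\theta_n(x_n-x_{n-1})$. They gave a weak convergence theorem for $\sum\theta_n<\infty$ and reported large gains in image restoration. They gave no rate. Summability does not restrict any finite number of the $\theta_n$, so one may hope that a sequence tuned to the number of iterations gives an acceleration like Nesterov's.

Related questions have been studied for gradient methods. Goujaud, Taylor and Dieuleveut [10] showed that the heavy-ball method with constant parameters is either slow on a quadratic or cycles on another function. For schedules fixed in advance, last-iterate lower bounds were proved for gradient descent in [11, 12] and for the heavy-ball method in [13], using examples whose dimension may grow with $N$. These results concern prescribed stepsizes. They do not apply here, where the stepsize depends on the current point and $F$ is evaluated after extrapolation.

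We show that the worst-case exponent of the double projection algorithm is $1/4$, and that no prescribed sequence $\{\theta_n\}\subset[0,1]$ gains more than a factor of order $(\log N)^{1/4}$. The sequence may depend on $N$, while the other parameters are arbitrary but fixed. The lower bound holds in dimension at most six and for all of the first $N$ iterates at once.

The proof uses an alternative between slowness and instability, as in [10]. The instability arises because a gradient multiplied by a position-dependent stepsize is no longer a gradient. That nonconservative fields can destabilize Nesterov's equation was shown for linear fields in [14]. Our example also uses one-sided penalties that switch on at a chosen time, and a weakly penalized coordinate that stores the error. Similar devices occur in [12, 13].

## 2. Preliminaries

We write $|\cdot|$ for Euclidean norms, $r_+=\max\{r,0\}$, and $\Delta x_n=x_n-x_{n-1}$. "Homogeneous" means positively homogeneous, of degree one unless stated otherwise. A homogeneous map on a Euclidean space that is smooth away from the origin is globally Lipschitz. An example is
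$$\Pi(G,\rho)=\frac{|G|^2}{|G|^2+\rho^2}\,G,\qquad \Pi(0,0)=0,$$
where $G$ is a vector and $\rho\in\mathbb R$.

The first lemma collects standard consequences of the projection theorem and the firm nonexpansiveness of $I-P_Q$.

**Lemma 2.1.** [15] *For $x\in H_1$ and $x'\in C$ we have $\langle x-P_Cx,x'-P_Cx\rangle\le0$. The map $F$ is monotone. If $\|A\|\le1$, then $F$ and $d$ are $1$-Lipschitz, and*
$$\langle F(x),x-x^*\rangle\ge d(x)^2\ge\|F(x)\|^2\qquad(x^*\in\Gamma).$$

**Lemma 2.2.** [16, Chapter 12] *Let $\mathcal O$ be a periodic orbit of a flow that is smooth near $\mathcal O$. Suppose that all eigenvalues of the derivative of its Poincaré map lie in the open unit disc. Then every neighbourhood $\mathcal N'$ of $\mathcal O$ contains a compact neighbourhood $\mathcal N$ of $\mathcal O$ whose forward trajectories stay in $\mathcal N'$ and approach $\mathcal O$ uniformly.*

## 3. The Worst Case of the Double Projection Algorithm

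Throughout, $\gamma>0$, $\ell\in(0,1)$, $\lambda>1$ and $t\in(0,2)$ are fixed.

**Algorithm 3.1.** [9] Given $x_0,x_1$ and numbers $\theta_n\ge0$, let
$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad y_n=P_C(w_n-\beta_nF(w_n)),$$
where $\beta_n$ is the largest element of $\{\gamma,\gamma\ell,\gamma\ell^2,\dots\}$ for which
$$\langle F(w_n),w_n-y_n\rangle\ge\lambda\langle F(w_n)-F(y_n),w_n-y_n\rangle.\tag{3.1}$$
Then let
$$x_{n+1}=P_C(w_n-t\alpha_nF(y_n)),\qquad \alpha_n=\frac{\langle F(y_n),w_n-y_n\rangle}{\|F(y_n)\|^2},$$
with $\alpha_n=0$ if $F(y_n)=0$.

The line search terminates when $w_n\in C$, but it can fail otherwise (Remark 4.1). In our lower bound $C$ is a subspace, so this difficulty does not arise. We begin with the upper bound.

**Proposition 3.1.** *Let the problem be normalized and let $\sum\theta_n<\infty$. Suppose that $w_n\in C$ for all $n$, as is the case if $C$ is affine or $\theta_n\equiv0$. Then*
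$$\min_{1\le n\le N}d(x_n)\le c'N^{-1/4},$$
*where $c'$ depends only on $\gamma,\ell,\lambda,t$ and $\sum\theta_n$.*

*Proof.* Take $x^*\in\Gamma$ with $\|x_1-x^*\|\le1$, and put $e_n=w_n-y_n$. For every trial step $\beta$, Lemma 2.1 gives $\beta\langle F(w_n),e_n\rangle\ge\|e_n\|^2$. Thus (3.1) holds when $\beta\le1/\lambda$, and $\beta_n\ge\underline\beta:=\min\{\gamma,\ell/\lambda\}$. From (3.1),
$$\langle F(y_n),e_n\rangle\ge(1-1/\lambda)\|e_n\|^2/\gamma.$$
Using Lemma 2.1 again, we get
$$\begin{aligned}\|x_{n+1}-x^*\|^2&\le\|w_n-x^*\|^2-2t\alpha_n\langle F(y_n),y_n-x^*\rangle-t(2-t)\alpha_n^2\|F(y_n)\|^2\\&\le\|w_n-x^*\|^2-2t\langle F(y_n),e_n\rangle.\end{aligned}$$
By induction, all $x_n$ and $w_n$ lie within $D=\exp(2\sum\theta_n)$ of $x^*$. Hence $\|w_n-x^*\|^2\le\|x_n-x^*\|^2+4D^2\theta_n$, and summation bounds $\sum\|e_n\|^2$.

The projection inequality gives $\beta_n\langle F(w_n),y_n-x^*\rangle\le\langle e_n,y_n-x^*\rangle\le D\|e_n\|$. Therefore
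$$d(w_n)^2\le\langle F(w_n),w_n-x^*\rangle\le D(1+1/\underline\beta)\|e_n\|.$$
Since $d(x_n)\le d(w_n)+2D\theta_n$, the sum $\sum d(x_n)^4$ is bounded by a constant of the stated kind. □

The first lemma handles sequences with little accumulated inertia, by a version of the classical example of two lines at a small angle. Define
$$s_1=0,\qquad s_{n+1}=1+\theta_ns_n,\qquad S_N=s_1+\dots+s_N.$$

**Lemma 3.1.** *Let $0<\nu\le1$, $C=\mathbb R\times\{0\}$, $A=(\sqrt\nu,\sqrt{1-\nu})$, $Q=\{0\}$ and $x_0=x_1=(1,0)$. If $t\gamma\nu^2S_N\le1/2$, then $x_n=(\xi_n,0)$ with $1/2\le\xi_n\le1$ for $n\le N$. In particular, if $S\ge S_N$ and $\nu=(1+2t\gamma S)^{-1/2}$, then*
$$d(x_n)\ge\tfrac12(1+2t\gamma S)^{-1/4}\qquad(n\le N).$$

*Proof.* If $w_n\ne0$, then $y_n=(1-\beta_n\nu)w_n$, and (3.1) reads $\lambda\beta_n\nu\le1$. We get $\alpha_n=\beta_n\nu/(1-\beta_n\nu)$ and
$$x_{n+1}=(1-t\beta_n\nu^2)w_n.\tag{3.2}$$
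Put $a=t\gamma\nu^2$. Suppose that $0\le-\Delta\xi_i\le as_i$ for all $i\le n$, where $n<N$. Then the first coordinate of $w_n$ lies in $[1-aS_{n+1},1]\subset[1/2,1]$. By (3.2), $0\le-\Delta\xi_{n+1}\le a\theta_ns_n+a=as_{n+1}$. The assertion follows by induction and summation. □

For $\theta_n$ close to one, the algorithm on our example will approximate the equation
$$\ddot p=-\Pi(\nabla\psi(p),\rho_0(p)),\qquad p\in\mathbb R^2.\tag{3.3}$$
Up to a common factor, $\nabla\psi$ and $\rho_0$ will be components of $F$ tangent and normal to $C$. We show that (3.3) can have a stable outward spiral.

**Lemma 3.2.** *There are functions $\psi,\rho_0:\mathbb R^2\to\mathbb R$, smooth away from $0$ and homogeneous of degrees two and one, such that $\psi$ is $\frac12$-strongly convex and the following holds. Let $\Lambda_\tau$ be the flow of (3.3) on states $Z=(p,\dot p)$. There are a closed cone $\mathcal K\ne\{0\}$ in $\mathbb R^4$, not necessarily convex, and numbers $T,\eta>0$ such that, for each $Z\in\mathcal K$:*

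*(a) if $|Z'-\Lambda_T(Z)|\le\eta|Z|$, then $Z'\in\mathcal K$ and $|Z'|\ge(T+2)|Z|$;*

*(b) the $p$-component of $\Lambda_\tau(Z)$ has norm at least $2\eta|Z|$ for $0\le\tau\le T$.*

*Proof.* Use polar coordinates $(r,\varphi)$. For small $\kappa>0$, put
$$\chi=\kappa\cos3\varphi,\qquad E=\exp(-\tfrac{2\kappa}3\sin3\varphi),\qquad\psi=\tfrac12r^2E.$$
As $\kappa\to0$, the Hessian of $\psi$ tends to $I$ uniformly away from the origin. So $\psi$ is $\frac12$-strongly convex for small $\kappa$. Its gradient is $rE(e_r-\chi e_\varphi)$.

For a smooth periodic function $a(\varphi)$ with $0<a<E$, set $\rho_0=|\nabla\psi|\sqrt{E/a-1}$. Then (3.3) becomes
$$\ddot r-r\dot\varphi^2=-ar,\qquad r\ddot\varphi+2\dot r\dot\varphi=a\chi r.$$
Where $\dot\varphi>0$, put $q=\dot r/(r\dot\varphi)$ and $\sigma=\log\dot\varphi$. With primes denoting $d/d\varphi$, we obtain $(\log r)'=q$ and
$$q'=1+q^2-ae^{-2\sigma}(1+\chi q),\qquad\sigma'=ae^{-2\sigma}\chi-2q.\tag{3.4}$$

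We choose a periodic solution first and then fit $a$ to it. For $q_0\in[0,\kappa^2]$, let
$$\bar q=q_0-\kappa\sin3\varphi,\qquad b=\frac{1+\bar q^2-\bar q'}{1+\chi\bar q}=1+3\chi+O(\kappa^2).$$
The mean of $b\chi-2\bar q$ is $\frac32\kappa^2-2q_0+O(\kappa^3)$, so it vanishes for some $q_0\in(0,\kappa^2)$. Fix this $q_0$, let $\bar\sigma$ be a primitive of $b\chi-2\bar q$, and set $a=be^{2\bar\sigma}$. Choose the constant in $\bar\sigma$ so that $a<E$. Then $(\bar q,\bar\sigma)$ is a $2\pi/3$-periodic solution of (3.4). Along it, each revolution multiplies $r$ by $e^{2\pi q_0}>1$.

The linearization of (3.4) along this solution has the matrix
$$\begin{pmatrix}2\bar q-b\chi&2b(1+\chi\bar q)\\-2&-2b\chi\end{pmatrix}=\begin{pmatrix}0&2\\-2&0\end{pmatrix}+O(\kappa).$$
Its multipliers over the period $2\pi/3$ are close to $e^{\pm4\pi i/3}$, so they are nonreal and conjugate. The trace has mean $-4q_0$. By Liouville's formula, both multipliers have modulus $e^{-4\pi q_0/3}<1$.

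The flow commutes with positive scalings and hence acts on the sphere of rays in $\mathbb R^4$. The triple $(\varphi,q,\sigma)$ gives coordinates on an open part of this sphere. We have found a periodic orbit $\mathcal O$ there, of some period $T_0$, to which Lemma 2.2 applies.

Let $\mathcal N'$ be a neighbourhood of $\mathcal O$ on whose rays $p\ne0$ and $|\Lambda_{T_0}(Z)|\ge e^{\pi q_0}|Z|$. Let $\mathcal K$ be the cone over the resulting set $\mathcal N$. If $T$ is a large multiple of $T_0$, then $\Lambda_T(Z)\in\operatorname{int}\mathcal K$ and $|\Lambda_T(Z)|\ge(T+3)|Z|$ for all $Z\in\mathcal K\setminus\{0\}$. Compactness of $\mathcal N$ and homogeneity now give $\eta$. □

Fix these objects. A bounded force can start the spiral from rest.

**Lemma 3.3.** *There are a number $M\ge1$, an integer $j_0\ge1$, and a function*
$$\Phi(\tau)=\sum_{j=1}^J(\tau-b_j)_+f_j,\qquad 0<b_1<\dots<b_J,\quad f_j\in\mathbb R^2,$$
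*vanishing outside $(0,T)$, such that the solutions $Z=(p,\dot p)$ of*
$$\ddot p=-\Pi\big(\nabla\psi(p)-\Phi(U(\tau)),\rho_0(p)\big)\tag{3.5}$$
*have the following properties.*

*(a) For every continuous $U$, we have $|Z(\tau)-\Lambda_\tau(Z(0))|\le\eta M/2$ on $[0,T]$.*

*(b) If $U(\tau)=\tau$ and $Z(0)=0$, then $Z(j_0T)\in\operatorname{int}\mathcal K$ and $|Z(j_0T)|>\max\{M,2(1+j_0T)\}$.*

*Proof.* Take a solution of (3.3) starting in $\mathcal K\setminus\{0\}$. Multiply it by a smooth cutoff that equals $0$ near $\tau=0$ and $1$ near $\tau=T$, and call the product $\bar p$.

The map $(G,\rho)\mapsto(\Pi(G,\rho),\rho)$ is a continuous homogeneous bijection of $\mathbb R^3$. It is therefore proper, and so a homeomorphism. Thus $\Pi(G,\rho_0(\bar p))=-\ddot{\bar p}$ defines a unique continuous function $G(\tau)$. The force $\nabla\psi(\bar p)-G$ vanishes near $0$ and $T$, and it steers the zero state to a nonzero point of $\operatorname{int}\mathcal K$ at time $T$.

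By Gronwall's inequality, a sufficiently fine piecewise linear interpolant $\Phi$ of this force has the same properties. Extended by zero, it has the stated form. Since $\Phi$ is bounded, Gronwall's inequality also gives (a) for large $M$. In the situation of (b), the solution satisfies (3.3) after time $T$. Lemma 3.2(a) then gives $Z(jT)\in\operatorname{int}\mathcal K$ and $|Z(jT)|\ge2^{j-1}|Z(T)|$, so a large $j_0$ works. □

Next we realize the pair $(\nabla\psi,\rho_0)$ by a convex set.

**Lemma 3.4.** *For all sufficiently small $h>0$ there is a closed convex cone $Q_0\subset\mathbb R^2\times\mathbb R\times\mathbb R$ with the following property. For every $p\in\mathbb R^2$, the vector $(I-P_{Q_0})(p,0,0)$ has squared norm $8h\psi(p)$, and its first two components are $4h\nabla\psi(p)$ and $4h\rho_0(p)$.*

*Proof.* Put $\bar h=4h$. For small $h$, the homogeneous map
$$r=\Big(\bar h\nabla\psi,\ \bar h\rho_0,\ \sqrt{2\bar h\psi-\bar h^2(|\nabla\psi|^2+\rho_0^2)}\Big)$$
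is well defined, and it is $O(h)$-Lipschitz on the curve $\psi=1/2$. For $p,p'$ on this curve,
$$\langle r(p'),r(p)\rangle=\bar h-\tfrac12|r(p)-r(p')|^2\ge\bar h-O(h^2)|p-p'|^2.$$
Euler's identity and strong convexity give
$$\langle r(p'),(p,0,0)\rangle=\bar h+\bar h\langle\nabla\psi(p'),p-p'\rangle\le\bar h-\tfrac14\bar h|p-p'|^2.$$
For small $h$, it follows that $\langle r(p'),(p,0,0)-r(p)\rangle\le0$, with equality when $p'=p$. By homogeneity this holds for all $p,p'$.

Let $Q_0=\{q:\langle r(p'),q\rangle\le0\text{ for all }p'\}$. Then $(p,0,0)-r(p)$ lies in $Q_0$ and is orthogonal to $r(p)$, which lies in the polar cone. Hence it is the projection of $(p,0,0)$ onto $Q_0$. □

We can now prove the main result.

**Theorem 3.1.** *There is $c=c(\gamma,\ell,\lambda,t)>0$ with the following property. For every $N\ge2$ and every sequence $\{\theta_n\}\subset[0,1]$, there is a normalized problem on which Algorithm 3.1 satisfies*
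$$d(x_n)\ge c\,(N\log N)^{-1/4}\qquad\text{for all }1\le n\le N.$$
*In this problem $\dim H_1\le6$, $C$ is a hyperplane, and $\Gamma=\{0\}$.*

*Proof.* Either Lemma 3.1 applies, or the sequence contains about $\log N$ consecutive terms close to one. In the second case, two coordinates $u,v$ move slowly until these terms occur, and then start the spiral in a plane with coordinate $p$. The spiral reaches size $N^2$ and displaces a coordinate $z$, which has no time to return.

Constants in $O(\cdot)$ depend only on $\gamma,\ell,\lambda,t$ and the objects fixed above. Let $\varepsilon=T/k$, where the integer $k$ is large in terms of these constants. Constants in $\lesssim$ and $\gtrsim$ may also depend on $\varepsilon$. No constant depends on $N$ or $\{\theta_n\}$. Since $S_N\le N^2$, Lemma 3.1 covers any bounded range of $N$, so we take $N$ large in terms of $\varepsilon$. Put
$$h=\frac{\varepsilon^2}{t\gamma},\qquad m_0=\lceil32\varepsilon^{-4}\rceil,\qquad\delta=\frac1{2m_0},\qquad m=m_0+(j_0+\lceil2\log_2N\rceil)k,$$
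$$\bar s=\frac m\delta,\qquad\nu=(N\bar s)^{-1/2},\qquad\mu=\frac1{4N^2}.$$
Then $\bar s\lesssim\log N$, and $\nu\bar s^{\,j}\to0$ as $N\to\infty$ for each fixed $j$. We may assume $\nu,\mu\le\varepsilon^6$.

Call a set of $m$ consecutive indices a *run* if $\theta_i\ge1-\delta$ for all of them. If $\{1,\dots,n-1\}$ contains no run, then
$$s_n\le\sum_{j\ge0}(1-\delta)^{\lfloor j/m\rfloor}=\bar s.$$
So if $\{1,\dots,N\}$ contains no run, Lemma 3.1 with $S=N\bar s$ proves the theorem. Otherwise, let the first run start at $i_0$, and put
$$n_0=i_0+m_0,\qquad n_1=n_0+j_0k,\qquad n_2=i_0+m.$$
Then $n_0\le N$, and $s_n\le\bar s$ for $n\le n_0$.

**Step 1. The problem.** Write $x=(p,u,v,z,\zeta)\in\mathbb R^2\times\mathbb R^4$, and let $C=\{\zeta=0\}$, identified with $\mathbb R^5$. Let $e$ range over the four vectors $(\pm1,0)$, $(0,\pm1)$. The left sides below are the components of $Ax$, and $Q$ is the product of the sets to which they are constrained:
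$$\tfrac12(p,\zeta,0)\in Q_0,\qquad\sqrt{h\nu}\,(u+v)=0,\qquad\sqrt h\,(\sqrt\nu\,u+\zeta)=0,\qquad\sqrt{h\mu}\,z=0,$$
$$\sqrt{h/\varepsilon}\,(\varepsilon^2u-\varepsilon\langle f_j,p\rangle)\le\sqrt{h/\varepsilon}\,b_j\quad(1\le j\le J),\qquad\sqrt{h\varepsilon}\,(\langle e,p\rangle-z)\le0.$$
We have $\|A\|^2\le\frac14+O(h)\le1$. Put
$$L_j=(\varepsilon^2u-b_j-\varepsilon\langle f_j,p\rangle)_+,\qquad R_e=(\langle e,p\rangle-z)_+.$$
By Lemma 3.4, on $C$ we have $d^2=2h\Psi$ and $F=h(G,\rho)$, where $G=\nabla\Psi$ and
$$\Psi=\psi(p)+\frac\nu2(u+v)^2+\frac\nu2u^2+\frac\mu2z^2+\frac1{2\varepsilon}\sum_jL_j^2+\frac\varepsilon2\sum_eR_e^2,\qquad\rho=\rho_0(p)+\sqrt\nu\,u.$$
Thus $\Gamma=\{0\}$ and
$$d(x)\gtrsim|p|+\sqrt\nu\,|v|+|z|/N\qquad(x\in C).\tag{3.6}$$
The components of $G$ are
$$\begin{aligned}G_p&=\nabla\psi(p)-\sum_jL_jf_j+\varepsilon\sum_eR_e\,e,&G_u&=\nu(2u+v)+\varepsilon\sum_jL_j,\\G_z&=\mu z-\varepsilon\sum_eR_e,&G_v&=\nu(u+v).\end{aligned}$$
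In particular, $G$ and $\rho$ are $O(1)$-Lipschitz, and
$$G_p=\nabla\psi(p)-\Phi(\varepsilon^2u)+O\big(\varepsilon(|p|+|z|)\big).\tag{3.7}$$

For the trial step $\gamma$, the left side of (3.1) equals $|w_n-y_n|^2/\gamma$ and the right side is $O(h)|w_n-y_n|^2$. Hence $\beta_n=\gamma$ for all $n$, and
$$y_n=w_n-\gamma hG(w_n),\qquad x_{n+1}=w_n-\varepsilon^2a_nG(y_n),\qquad a_n=\frac{\langle G(y_n),G(w_n)\rangle}{|G(y_n)|^2+\rho(y_n)^2}.\tag{3.8}$$
Since $|G(y_n)-G(w_n)|=O(\varepsilon^2)|G(w_n)|$, we have, reading $0/0$ as $0$,
$$a_n=(1+O(\varepsilon^2))\frac{|G(y_n)|^2}{|G(y_n)|^2+\rho(y_n)^2}\in[0,2].\tag{3.9}$$
We write $p_n,u_n,v_n,z_n$ for the coordinates of $x_n$, and $u(y_n)$, for example, for those of other points.

**Step 2. The starting point.** We arrange that $u$ reaches $0$ exactly at time $n_0$. Consider first (3.8) with the terms $L_j$ deleted, on the invariant plane $p=0$, $z=0$. There the map $w_n\mapsto x_{n+1}$ is continuous and homogeneous, and (3.9) still holds. Start at rest with $u_1\in[-1/8,0]$ and $v_1=-1$.

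On the rectangle $\mathcal B=[-\frac18,\frac18]\times[-1,-\frac12]$,
$$\nu/4\le-G_u\le5\nu/4,\qquad0\le-G_v\le-2G_u.$$
Suppose that $n\le n_0$ and $u_i\le0$ for all $i<n$. We claim that, for $i<n$, the points $w_i,y_i$ lie in $\mathcal B$ within $O(\nu\bar s)$ of $x_i$, and
$$0<\Delta u_{i+1}\le\nu s_{i+1},\qquad0\le\Delta v_{i+1}\le2\Delta u_{i+1}.\tag{3.10}$$
Indeed, the earlier instances of (3.10) give $u_i\in[-\frac18,0]$ and $v_i\in[-1,-\frac34]$. The vectors $w_i-x_i$ and then $y_i-w_i$ have nonnegative components of size $O(\nu\bar s)$, so $w_i,y_i\in\mathcal B$. Now (3.8) and $0<a_i\le2$ give (3.10).

Let $u_1=-1/8$. As long as $u_i\le-1/16$, we have $|\rho(y_i)|\ge\sqrt\nu/32$, so $a_i=O(\nu)$. It follows that $\Delta u_{i+1}=O(\varepsilon^2\nu^2\bar s)=O(\varepsilon^2/N)$. Therefore $u_n\le-1/16$ for all $n\le n_0$. For $u_1=0$, on the other hand, $u_2>0$. By continuity, some $u_1$ gives $\max_{n\le n_0}u_n=0$. For this choice, (3.10) forces $u_{n_0}=0$.

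For $i_0\le i<n_0$ we now have $|u(y_i)|\lesssim\nu\bar s$. Hence $\rho(y_i)^2\lesssim\nu^3\bar s^2=o(\nu^2)$, and $a_i\ge1/4$. Since $(1-\delta)^{m_0}\ge1/2$,
$$\Delta u_{n_0}\ge\frac{\varepsilon^2\nu}{16}\cdot\frac{m_0}2\ge\frac\nu{\varepsilon^2}.$$
Multiply this orbit by $K=1/(\varepsilon\Delta u_{n_0})$ and keep the same notation. Then
$$\frac1{\varepsilon\nu\bar s}\le K\le\frac\varepsilon\nu,\qquad u_{n_0}=0,\qquad\Delta u_{n_0}=\frac1\varepsilon,\qquad0\le\Delta v_{n_0}\le\frac2\varepsilon,\tag{3.11}$$
and
$$|x_1|\le2K,\qquad-K\le v_n\le-3K/4\quad(n\le n_0).\tag{3.12}$$

For $i<n_0$, we have $u(w_i)\le u_{i+1}\le0$ and $u(y_i)\le\frac54\gamma h\nu K=O(\varepsilon)$. Thus all $L_j$ vanish at these points. The scaled orbit is therefore, up to $x_{n_0}$, an orbit of the full problem. From now on $\{x_n\}$ denotes that orbit.

It remains to prove
$$d(x_n)\gtrsim\sqrt\nu\,K\qquad(n\le N).\tag{3.13}$$
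Indeed, dividing $Q$ and the starting point by $2K$ divides all iterates and residuals by $2K$. This normalizes the problem, and $\sqrt\nu\gtrsim(N\log N)^{-1/4}$. For $n\le n_0$, (3.13) follows from (3.6) and (3.12).

**Step 3. Growth during the run.** Introduce the variables
$$X=(p,U,g,z),\qquad U=\varepsilon^2u,\qquad g=\nu(u+v)/\varepsilon.$$
The linear map $x\mapsto X$ has norm at most one. Since $L_j\le|U|+\varepsilon|f_j||p|$, each of $G_u$, $G_v$, $G_z$ and $\rho-\rho_0(p)$ is $O(\varepsilon|X|)$, and $G=O(|X|)$. By (3.9) and Lipschitz continuity,
$$a_nG(y_n)=\Pi(G(w_n),\rho(w_n))+O(\varepsilon^2|G(w_n)|).$$
Let $W_n=X_n+\theta_n\Delta X_n$. Using (3.7) and (3.8), we obtain
$$X_{n+1}=W_n+\varepsilon^2V(W_n)+O(\varepsilon^3|W_n|),\qquad V(X)=\big(-\Pi(\nabla\psi(p)-\Phi(U),\rho_0(p)),0,0,0\big).$$
The field $V$ is globally Lipschitz, vanishes at $0$, and is independent of $\varepsilon$ and $N$.

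Put $\dot X_n=\Delta X_n/\varepsilon$ and $Y_n=(X_n,\dot X_n)$. If $\theta_n\ge1-\delta$, then $1-\theta_n\le\varepsilon^2$, so
$$Y_{n+1}=Y_n+\varepsilon(\dot X_n,V(X_n))+O(\varepsilon^2|Y_n|).$$
Let $\Xi_\tau$ be the flow of $\ddot X=V(X)$. Then $\Xi_\varepsilon(Y_n)$ has the same expansion, and the discrete Gronwall inequality gives
$$|Y_{n+i}-\Xi_{i\varepsilon}(Y_n)|=O(\varepsilon)|Y_n|\qquad(0\le i\le j_0k),\tag{3.14}$$
provided that $\theta_n,\dots,\theta_{n+i-1}\ge1-\delta$.

Split $Y$ into $Z=(p,\dot p)$ and the vector $B$ of its other six coordinates. Under $\Xi$, the part $Z$ solves (3.5), while $U,g,z$ move at constant speed. Thus $|B(\tau)|\le(1+\tau)|B(0)|$. Call $Y$ *good* if
$$Z\in\mathcal K\quad\text{and}\quad|Z|\ge\max\{M,|B|\}.$$
By (3.11) and (3.12), at time $n_0$ we have $Z=0$, $U=z=\dot z=0$, $\dot U=1$ and $|g|,|\dot g|\le1$. In particular $|B_{n_0}|\le2$. Lemma 3.3(b) and (3.14) show that $Y_{n_1}$ is good when $\varepsilon$ is small.

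Suppose that $Y_n$ is good and $\theta_n,\dots,\theta_{n+k-1}\ge1-\delta$. Lemma 3.3(a) and (3.14) give, for $0\le i\le k$,
$$|Z_{n+i}-\Lambda_{i\varepsilon}(Z_n)|\le\eta M/2+O(\varepsilon)|Z_n|\le\eta|Z_n|,\qquad|B_{n+i}|\le(T+2)|Z_n|.$$
By Lemma 3.2, $Y_{n+k}$ is good, and
$$|Z_{n+k}|\ge2|Z_n|,\qquad|p_{n+i}|\ge\eta|Z_n|,\qquad|Y_{n+i}|=O(|Z_n|).\tag{3.15}$$
Apply this at $n=n_1,n_1+k,\dots,n_2-k$. With $Y_n^*=\max_{n_0\le i\le n}|Y_i|\ge1$, we get
$$Y_{n_1}^*=O(1),\qquad Y_n^*=O(|p_n|)\quad(n_1\le n\le n_2),\qquad|Y_{n_2}|\ge N^2.\tag{3.16}$$

**Step 4. The residual for $n_0\le n\le n_2$.** By (3.8),
$$|\Delta v_{i+1}|\le|\Delta v_i|+O(|Y_i|).$$
Together with (3.11), this gives $|v_n-v_{n_0}|\lesssim m^2Y_n^*$.

If $|v_n|\ge K/2$, then (3.13) follows from (3.6). Otherwise, (3.12) gives $Y_n^*\gtrsim K/m^2$. By (3.11), this quantity tends to infinity with $N$. Thus (3.16) forces $n>n_1$ and
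$$|p_n|\gtrsim K/m^2\ge\sqrt\nu\,K.$$
Again (3.6) gives (3.13).

**Step 5. The residual for $n_2<n\le N$.** The later inertial parameters are arbitrary in $[0,1]$, so we follow only the coordinate $z$. Fix $n$, and let $z_*=1+\max_{i\le n}|z_i|$.

For $i<n$, write $P=|p(w_i)|$ and $R=\sum_eR_e(y_i)$. We have $|z(w_i)|\le3z_*$. Since $\Phi$ is bounded, $|G_p(w_i)|+|G_z(w_i)|=O(P+z_*)$. For small $\varepsilon$, it follows that
$$|p(y_i)-p(w_i)|+|z(y_i)-z(w_i)|\le(P+z_*)/10.$$
Since $\max_e\langle e,p\rangle\ge|p|/\sqrt2$, we deduce in turn
$$R\ge P/2-4z_*,\qquad z(y_i)\le R/4+4z_*,\qquad-G_z(y_i)\ge\varepsilon R/2-4\mu z_*.$$
By (3.8) and (3.9),
$$\Delta z_{i+1}\ge\theta_i\Delta z_i+\tfrac12\varepsilon^3a_iR-\mu z_*.\tag{3.17}$$
As $\Delta z_1=0$ and $0\le\theta_i\le1$, this gives $\Delta z_{i+1}\ge-i\mu z_*$. Hence
$$z_j\ge z_i-z_*/4\qquad(1\le i\le j\le n).\tag{3.18}$$

Now take $i=n_2$. By (3.16), $P\ge|p_i|-\varepsilon|Y_i|\ge|p_i|/2$, and so $N^2\le|Y_i|=O(P)$. We claim that $z_*\gtrsim P$, and we may suppose that $z_*<P/16$. Then $R\ge P/4$ and $P/2\le|p(y_i)|\le2P$. Strong convexity of $\psi$ and (3.7) give
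$$|G(y_i)|\ge P/4-O(1)-O(\varepsilon P)\ge P/8.$$
Also $\rho(y_i)=O(|Y_i|)=O(P)$, so $a_i\gtrsim1$ by (3.9). Now (3.17) yields $5z_*\ge\frac12\varepsilon^3a_iR\gtrsim P$, as claimed.

Thus $z_*\gtrsim N^2$, and in particular $z_*\ge4$. Since $z_1=0$, (3.18) shows that $z_j\ge-z_*/4$ for all $j\le n$. The maximum $z_*-1$ of $|z_j|$ is therefore attained at a positive $z_j$. Applying (3.18) once more gives $z_n\ge z_*/2$. By (3.6) and (3.11),
$$d(x_n)\gtrsim N\ge\nu^{-1/2}\ge\sqrt\nu\,K.$$
This proves (3.13) and the theorem. □

**Corollary 3.1.** *There is $\delta=\delta(\gamma,\ell,\lambda,t)>0$ with the following property. If $\{\theta_n\}\subset[0,1]$ and $\theta_n\ge1-\delta$ for all large $n$, then there is a normalized problem in $\mathbb R^6$ on which $d(x_n)\to\infty$ at an exponential rate. This applies to Nesterov's choice $\theta_n=(n-1)/(n+2)$.*

*Proof.* Take $\delta$ from the preceding proof, and let $\theta_n\ge1-\delta$ for $n\ge i_*$. Fix one large $N$ with $m\ge i_*$ and $i_*+m\le N$. The first run then reaches the index $i_*$, so $\theta_n\ge1-\delta$ for all $n\ge i_0$. Hence (3.15) can be iterated indefinitely, and $|p_n|\ge\eta2^{\lfloor(n-n_1)/k\rfloor}$ for $n\ge n_1$. Apply (3.6) and normalize. □

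**Remark 3.1.** Lemma 3.1 gives more for special sequences. For a fixed summable sequence, as in [9, Theorem 3.1], the numbers $s_n$ are bounded. With Proposition 3.1, this shows that the worst value of $\min_{n\le N}d(x_n)$ over normalized problems with affine $C$ has exact order $N^{-1/4}$.

Moreover, the problem in Lemma 3.1 depends only on an upper bound for $S_N$. It therefore also covers rules that choose $\theta_n\in[0,\bar\theta]$ from the iterates. It gives a lower bound of order $N^{-1/4}$ for fixed $\bar\theta<1$, and of order $N^{-1/2}$ for $\bar\theta=1$.

## 4. An Example from Image Restoration

The experiments in [9] use $C=[0,255]^D$, a singleton $Q$, and the parameters $\gamma=1$, $\ell=0.8$, $\lambda=1.2$, $t=1.9$. The slow convergence already occurs in this model with two pixels. Let
$$C=[0,255]^2,\qquad A=(\sqrt\nu,\sqrt{1-\nu}),\qquad Q=\{0\},\qquad\nu=10^{-3},\qquad x_0=x_1=(1,0).$$
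At points $(\xi,0)$ with $\xi>0$, the second component of $F$ is positive. While the first coordinate stays in $(0,1]$, the projections onto the box therefore agree with those in Lemma 3.1.

The CQ algorithm multiplies the error by $1-\nu$ at each step and halves it in 693 steps. By (3.2), the double projection algorithm without inertia has the factor $1-1.9\nu^2$ and needs more than 360,000 steps. With any $\theta_n\in[0,0.9]$ we have $s_n\le10$, and Lemma 3.1 shows that it still needs more than 26,000 steps.

**Remark 4.1.** The same problem shows that the termination statement [9, Lemma 3.1] needs an assumption such as $w_n\in C$. Put $\tau=\sqrt\nu/(2\sqrt{1-\nu})$, and take $x_0=(1,2\tau)$, $x_1=(1,0)$, $\theta_1=1/2$. Then $w_1=(1,-\tau)$, and every trial step $\beta\le1$ gives $y_1=(1-\beta\nu/2,0)$. Hence
$$\langle F(w_1),w_1-y_1\rangle=\tfrac\nu4(\beta\nu-1)<0.$$
The right side of (3.1) is nonnegative because $F$ is monotone, so the line search never stops.

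## 5. Conclusions

For fixed line-search and relaxation parameters, the best worst-case exponent of the double projection algorithm over prescribed inertial sequences in $[0,1]$ is $1/4$. It is attained without inertia, and sequences in $[0,1]$ that tend to one cause exponential divergence on some problem. Thus, in this range, the gains observed in [9] cannot be turned into a better worst-case exponent. We do not know whether the logarithm in Theorem 3.1 can be removed, or whether the theorem extends to $N$-dependent sequences with terms larger than one.

## References

[1] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994), 221-239.

[2] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Probl. 18 (2002), 441-453.

[3] Y. Nesterov, A method of solving a convex programming problem with convergence rate $O(1/k^2)$, Sov. Math. Doklady 27 (1983), 372-376.

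[4] A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci. 2 (2009), 183-202.

[5] Y.Z. Dang, J. Sun, S. Zhang, Double projection algorithms for solving the split feasibility problems, J. Ind. Manag. Optim. 15 (2019), 2023-2034.

[6] A.N. Iusem, B.F. Svaiter, A variant of Korpelevich's method for variational inequalities with a new search strategy, Optimization 42 (1997), 309-321.

[7] M.V. Solodov, B.F. Svaiter, A new projection method for variational inequality problems, SIAM J. Control Optim. 37 (1999), 765-776.

[8] J.Y. Bello Cruz, R. Díaz Millán, H.M. Phan, Conditional extragradient algorithms for solving variational inequalities, arXiv:1411.4338.

[9] S. Suantai, S. Kesornprom, P. Cholamjiak, A double projection algorithm with inertial effects for solving split feasibility problems and applications to image restoration, J. Nonlinear Var. Anal. 7 (2023), 23-34.

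[10] B. Goujaud, A. Taylor, A. Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291.

[11] J. Ma, Y. Chen, A lower bound for stepsize-based acceleration of gradient descent, arXiv:2608.10418.

[12] M. Jung, H. Cho, C. Yun, Stronger lower bounds for (non-)anytime acceleration of gradient descent, arXiv:2609.04032.

[13] J. Ma, J. Zhang, A lower bound for the heavy-ball method on smooth convex functions, arXiv:2609.08656.

[14] D.E. Ochoa, M. Abdelgalil, J.I. Poveda, On the instability of Nesterov's ODE under non-conservative vector fields, arXiv:2501.13244.

[15] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, 2011.

[16] G. Teschl, Ordinary Differential Equations and Dynamical Systems, American Mathematical Society, Providence, 2012.
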